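\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,geometry}

\title{Monge Problem with arbitrary target on a Banach space:\\ which norms admit a suitable measure?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\R{\mathbb{R}}
\def\P{\mathcal{P}}
\def\L{\mathcal{L}}
\newcommand{\ee}{\varepsilon}
\newcommand{\sco}{\mathrm{sco}}
\def\fin{\hfill$\square$\vskip 2mm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\maketitle

\begin{abstract}
We characterize the norms for which the Monge problem can be solved from every non-degenerate
Gaussian measure to every target and, up to renorming, the separable Banach spaces on which at
least one source works for every target. The Wiener measure is such a source for the uniform
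norm, whereas an infinite dimensional reflexive space carries none.
\end{abstract}

\section{Introduction}

Let $(X,\|.\|)$ be a nonzero real separable Banach space with closed unit ball $B_X$, and let
$\P_1(X)$ be the set of Borel probability measures on $X$ with finite first moment. Given
$\rho_0,\rho_1\in\P_1(X)$, an \emph{optimal map} is a Borel map $T:X\longrightarrow X$ such that
$T_\#\rho_0=\rho_1$ and
$$\int_X\|x-T(x)\|d\rho_0(x)=W_1(\rho_0,\rho_1):=\min_{\Pi\in C(\rho_0,\rho_1)}\int_{X\times X}\|x-y\|d\Pi(x,y),$$
where $C(\rho_0,\rho_1)$ is the set of couplings. When $\rho_0$ has no atom, these are exactly the
solutions of the \emph{Monge Problem} (see \cite{PRAT}).

We call a probability measure $m$ \emph{universal} if an optimal map exists for all
$\rho_0,\rho_1\in\P_1(X)$ with $\rho_0\ll m$. Our question is: \emph{which norms admit a universal
measure?} The answer depends on the metric intervals
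$$I(v):=\{h\in X,~\|h\|+\|v-h\|=\|v\|\}.$$
Below, $H_\gamma$ denotes the Cameron--Martin space of a Gaussian measure $\gamma$.

\begin{theorem}\label{Main}
Let $E\subset X$ be the linear span of a finite or countable set. The following are equivalent:
\begin{itemize}
\item[(i)] $I(v)\cap E\neq\{0\}$ for every $v\in X\setminus\{0\}$;
\item[(ii)] every probability measure which is quasi-invariant under the translations of $E$ is universal;
\item[(iii)] every Gaussian measure $\gamma$ with $E\subset H_\gamma$ is universal.
\end{itemize}
\end{theorem}

For $E=X=\R^d$ condition (i) is automatic, and one recovers the theorem of Champion and De Pascale
\cite{CHAMP} for arbitrary norms (see also \cite{AKP,BD}). For the cost $\|x-y\|^p$ with $p>1$ on a
Hilbert space, any non-degenerate Gaussian measure can replace the Lebesgue measure, and the target
is arbitrary (\cite{AGS}; see \cite{PIN} for strictly convex norms). For $p=1$, the infinite
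dimensional theorems of Cavalletti \cite{CAV} (Cameron--Martin norm) and Nolot \cite{NOLW,NOL}
(Sobolev and Hilbert norms) require \emph{both} marginals to be absolutely continuous with respect
to one Gaussian measure. The case of the uniform norm on the Wiener space is left open in \cite{NOLW}.

Our question comes from the last two comments of \cite{NOL}. There Nolot hopes that, for a suitable
Gaussian measure on a Hilbert space, the assumption on the target can be removed, and he suggests
that the choice of the norm plays no role in his method. For arbitrary targets the norm turns out
to be decisive. To our knowledge, no universal measure was known on an infinite dimensional Banach space.

Say that $m$ is \emph{diffuse along} $e$ if it vanishes on every Borel set which meets each line
parallel to $e$ at most once.

\begin{theorem}\label{Cases}
\begin{itemize}
\item[(a)] All non-degenerate Gaussian measures on $X$ are universal if and only if every nonempty
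face of $B_X$ spans a subspace of finite codimension. This holds in $c_0$ and in its closed subspaces.
\item[(b)] Let $X=C_0(\Omega)$ with the uniform norm, where $\Omega$ is a locally compact separable
metric space. A Gaussian measure $\gamma$ is universal if and only if for all disjoint compact sets
$K_+,K_-\subset\Omega$ there is $h\in H_\gamma$ with $\|h\|\leq1$ and $h=\pm1$ on $K_\pm$.
In particular the Wiener measure is universal.
\item[(c)] Let $X=\ell^1$, or let $X=\R^d$ with $B_X$ a polytope. A probability measure is universal
if and only if it is diffuse along every extreme point of $B_X$.
\end{itemize}
\end{theorem}

Part (c) replaces the absolute continuity in the theorem of Ambrosio, Kirchheim and Pratelli
\cite{AKP} by a necessary and sufficient condition. For the $\ell^1$ norm on $\R^d$, every product
of atomless measures satisfies it. The analogous question for the quadratic cost was settled by
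Gigli \cite{GIG}.

Finally we allow both the measure and the norm to vary.

\begin{theorem}\label{Renorm}
The following are equivalent:
\begin{itemize}
\item[(i)] for some equivalent norm, some $\rho_0\in\P_1(X)$ has an optimal map to every $\rho_1\in\P_1(X)$;
\item[(ii)] for some equivalent norm, some non-degenerate Gaussian measure is universal;
\item[(iii)] there is a bounded linear surjection $Q:\ell^1\longrightarrow X$ such that $Q(B_{\ell^1})$ is closed.
\end{itemize}
They fail if $X$ is infinite dimensional and reflexive. They hold if $X$ contains an isomorphic copy
of $c_0$ or a complemented copy of $\ell^1$. For an infinite dimensional separable Banach lattice,
they hold if and only if it is not reflexive.
\end{theorem}

Thus on an infinite dimensional Hilbert space no source, Gaussian or not, works for all targets,
whatever the equivalent norm. Every separable Banach space is a quotient of $\ell^1$, so the content
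of (iii) is the closedness.

Section 2 contains the Banach space geometry, and section 3 the facts we use about potentials and
Gaussian measures. Section 4 is the core of the paper. Its main tool, Proposition \ref{Criterion},
characterizes universal measures, and it lets us work without transport rays and without a
differentiation theorem. The three theorems are proved in section 5, which ends with comments and
open problems.

\section{Convex series in $(X,\|.\|)$}

The set $I(v)$ is closed, bounded, convex and symmetric about $v/2$, and it contains $0$ and $v$.
By the triangle inequality, $w\in I(v)$ implies $I(w)\subset I(v)$. If $\|v\|=1$, the smallest face
of $B_X$ containing $v$ is $\{h/\|h\|,~h\in I(v)\setminus\{0\}\}$.

For a nonempty bounded set $S$ we put
$$\sco(S):=\Big\{\sum_{k\geq1}a_ks_k,~~s_k\in S,~\sum_k|a_k|\leq1\Big\},$$
so that $\sco(\sco(S))=\sco(S)$. We say that $X$ has \emph{property $(Q)$} if $\sco(S)$ is a closed
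neighbourhood of $0$ for some bounded countable set $S$. By the open mapping theorem, this is
condition (iii) of Theorem \ref{Renorm}.

The first lemma is an exhaustion argument, of the kind used for extreme points in \cite{ALS}.

\begin{lemma}\label{Exhaust}
Let $V$ be a linear subspace such that $I(v)\cap V\neq\{0\}$ for all $v\neq0$. Then $B_X=\sco(V\cap B_X)$.
\end{lemma}

{\bf Proof.}
Let $v_0\in B_X$. Given $v_k$, choose $h_k\in I(v_k)\cap V$ whose norm is at least half of the
supremum of the norms in this set, and put $v_{k+1}:=v_k-h_k\in I(v_k)$. Then
$\|v_{k+1}\|=\|v_k\|-\|h_k\|$. Hence $\sum\|h_k\|\leq1$, and $v_k$ converges to some $w$, which
belongs to every $I(v_k)$. Any $h\in I(w)\cap V$ therefore satisfies $\|h\|\leq2\|h_k\|\to0$.
So $w=0$ and $v_0=\sum h_k$.
\fin

\begin{lemma}\label{Closed}
Let $(S_n)_{n\geq1}$ be nonempty compact sets, each at most countable, with bounded union $S$.
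Let $M_N$ be the closure of $\sco(\bigcup_{n>N}S_n)$ and $M_\infty:=\bigcap_NM_N$.
If $M_\infty\subset\sco(S)$, then $\sco(S)$ is closed.
\end{lemma}

{\bf Proof.}
Since $S_n$ is countable, $\sco(S_n)$ is the image of the unit ball of $C(S_n)^*$ by
$\sigma\mapsto\int s\,d\sigma(s)$, so it is weakly compact. It lies in the closed absolutely convex
hull of a compact set, so it is compact.

Let $v^k\in\sco(S)$ converge to $v$. Write $v^k=\sum_na_n^kx_n^k$ with $a_n^k\geq0$,
$\sum_na_n^k\leq1$ and $x_n^k\in\sco(S_n)$. Along a subsequence, $a_n^k\to a_n$ and
$x_n^k\to x_n\in\sco(S_n)$ for every $n$. As $M_N$ is closed and bounded,
$$v-\sum_{n\leq N}a_nx_n\in\Big(1-\sum_{n\leq N}a_n\Big)M_N.$$
The sets $M_N$ decrease, so letting $N\to\infty$ gives $v-\sum a_nx_n\in(1-\sum a_n)M_\infty$.
Hence $v\in\sco(S)$.
\fin

The next proof combines Grothendieck's description of compact sets with small dilations which are
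customary in polyhedral renorming (see \cite{FPST}).

\begin{proposition}\label{Compact}
If $B_X=\sco(\bigcup_nK_n)$ for some nonempty compact sets $K_n\subset B_X$, then $X$ has property $(Q)$.
\end{proposition}

{\bf Proof.}
Fix $n$. For $j\geq0$ let $N_j\subset K_n$ be a finite $4^{-j}/n$-net, and put
$$S_n:=N_0\cup\bigcup_{j\geq1}\big\{a+2^j(p-q),~~a\in N_0,~p\in N_j,~q\in N_{j-1},~\|p-q\|\leq5\cdot4^{-j}/n\big\}.$$
This is a countable compact subset of $(1+3/n)B_X$. If $x\in K_n$ and $x_j$ is a point of $N_j$
nearest to $x$, then
$$x=\sum_{j\geq1}2^{-j}\big(x_0+2^j(x_j-x_{j-1})\big)\in\sco(S_n).$$
Thus $M_\infty\subset B_X\subset\sco(\bigcup S_n)$, and Lemma \ref{Closed} applies.
\fin

\begin{proposition}\label{Sums}
For every separable Banach space $Y$, the spaces $Y\oplus c_0$ and $Y\oplus\ell^1$ have property $(Q)$.
\end{proposition}

{\bf Proof.}
In each case we build a bounded neighbourhood $A$ of $0$, and finite sets $S_n$ with bounded union $S$, such that
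\begin{equation}\label{Scheme}
M_\infty\subset A\qquad\textrm{and}\qquad A\subset\tfrac12\,\sco(S)+\tfrac12A.
\end{equation}
Iterating the second inclusion gives $A\subset\sco(S)$, and Lemma \ref{Closed} concludes.
Fix a dense sequence $(d_i)_{i\geq1}$ in $2B_Y$. Fix also $(g_j)_{j\geq0}$ in $B_{Y^*}$ with
$\limsup_j|g_j(y)|=\|y\|$ for all $y$, by repeating each term of a norming sequence infinitely often.

\vskip 2mm
\noindent$\ast$ \emph{The space $Y\oplus c_0$.} Index the coordinates of $c_0$ by $j\geq0$, and put
$$l_j(y,z):=z_j-g_j(y),\qquad A:=\{\sup_j|l_j|\leq1\}.$$
On $A$ we have $\|y\|\leq1$, because $z_j\to0$, and so $\|z\|\leq2$. Let $S_n$ be the set of
vertices of the polytope
$$K_n:=\{(y,z),~y\in\mathrm{conv}(d_1,\dots,d_n),~|l_j(y,z)|\leq1\textrm{ for }j\leq n,~z_j=0\textrm{ for }j>n\}.$$
These sets are uniformly bounded. Since $|l_j|\leq1$ on $M_N$ for $j\leq N$, we have $M_\infty\subset A$.

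Let $v\in A$ and write $2v=(y,z)$. Choose $i$ with $\|y-d_i\|\leq1/2$, and $n\geq i$ with
$|z_j|\leq1/2$ for $j>n$. Let $x\in K_n$ have first component $d_i$ and satisfy $l_j(x)=l_j(v)$ for
$j\leq n$. Then $l_j(2v-x)$ equals $l_j(v)$ if $j\leq n$, and $z_j-g_j(y-d_i)$ if $j>n$.
Hence $2v-x\in A$, which proves (\ref{Scheme}).

\vskip 2mm
\noindent$\ast$ \emph{The space $Y\oplus\ell^1$.} We realize $\ell^1$ as the $\ell^1$-sum of spaces
$Z_n=\ell^1(\Lambda_n)$, $n\geq1$, where the nonempty finite sets $\Lambda_n$ are defined by
induction below. Denoting by $z_n$ the component of $z$ in $Z_n$, we put
$$q_j(y,z):=|g_j(y)|+\sum_{n>j}\|z_n\|\quad(j\geq0),\qquad A:=\{\sup_jq_j\leq1\}.$$
On $A$ we have $\|y\|\leq1$ and $\|z\|\leq1$.

Let $D_n\subset2B_Y$ be a finite set which contains $0$ and, for each $i\leq n$, a $1/n$-net of the set
$\{y\in2B_Y,~\|y-d_i\|\leq1/4\}$ for the seminorm $\max_{j<n}|g_j|$, chosen inside this set.
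Suppose $\Lambda_1,\dots,\Lambda_{n-1}$ are known. Let $N_n\ni0$ be a finite $1/n$-net of the ball of
radius $2$ in $Z_1\oplus\dots\oplus Z_{n-1}$. Define $\Lambda_n$ as the set of triples
$s=(d,w,\kappa)\in D_n\times N_n\times\{0,\frac1n,\dots,1\}$ such that
\begin{equation}\label{Triple}
q_j(d,w)\leq1+\kappa+5/n\qquad\forall j<n.
\end{equation}
This condition involves only the earlier blocks. Let $e_s\in Z_n$ be the basis vector of index $s$, and put
$$x_s:=(d,w-\kappa e_s),\qquad S_n:=\{x_s,~s\in\Lambda_n\}.$$
These sets are uniformly bounded.

Let $v\in A$ and write $2v=(y,z)$. Take $n\geq4$ so large that $\zeta:=\sum_{k\geq n}\|z_k\|\leq1/4$
and $\|y-d_i\|\leq1/4$ for some $i\leq n$. We can choose $d\in D_n$, $w\in N_n$ and
$\kappa\in\{0,\frac1n,\dots,1\}$ with
$$\|y-d\|\leq\frac12,\quad\max_{j<n}|g_j(y-d)|\leq\frac1n,\quad\Big\|w-\sum_{k<n}z_k\Big\|\leq\frac1n,
\quad\frac2n\leq1-\zeta-\kappa\leq\frac3n.$$
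For $j<n$ we get $q_j(d,w)\leq2-\zeta+2/n\leq1+\kappa+5/n$, so $s=(d,w,\kappa)\in\Lambda_n$. Moreover
$q_j(2v-x_s)$ is at most $2/n+\zeta+\kappa\leq1$ if $j<n$, and at most $1/2+\zeta$ if $j\geq n$.
Hence $2v-x_s\in A$.

Finally let $v\in M_\infty$. Then $v=\lim_Nv_N$, where $v_N=\sum b_s^Nx_s$ with $\sum|b_s^N|\leq1$,
and the sum runs over the disjoint union of the $\Lambda_n$, $n>N$. Put
$r_N:=\sum b_s^N\kappa_se_s\in\ell^1$, so that $\|r_N\|=\sum|b_s^N|\kappa_s$. For $N\geq j$,
(\ref{Triple}) gives
$$q_j\big(v_N+(0,r_N)\big)-\|r_N\|\leq1+5/N.$$
The left hand side tends to $q_j(v)$, because $v_N\to v$ and $r_N$ is supported in the blocks beyond $N$.
So $v\in A$, and (\ref{Scheme}) holds.
\fin

\section{Recalls on Kantorovich potentials and Gaussian measures}

All marginals below are finite measures with finite first moment, and $W_1$ is used for two such
measures of equal mass. The next statement is found in \cite[Chapter 5]{VIL} and \cite[Theorem 6.1.4]{AGS}.

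\begin{proposition}\label{Recall}
\begin{itemize}
\item[(a)] $W_1(\mu,\nu)$ is the maximum of $\int u\,d(\nu-\mu)$ over $1$-Lipschitz functions $u$.
\item[(b)] For a lower semicontinuous cost $c:X\times X\longrightarrow[0,\infty]$, an optimal coupling
exists. If its cost is finite, it is concentrated on a $\sigma$-compact set $G\subset\{c<\infty\}$ such that
$c(x,y)+c(x',y')\leq c(x,y')+c(x',y)$ for all $(x,y),(x',y')\in G$.
\end{itemize}
\end{proposition}

Given a $1$-Lipschitz function $u$, we write $x\preceq y$ when $u(y)-u(x)=\|y-x\|$. This is a partial
order with closed graph $\Gamma_u$, and
\begin{equation}\label{Between}
x\preceq y\textrm{ and }h\in I(y-x)\quad\Longrightarrow\quad x\preceq x+h\preceq y.
\end{equation}
We write $\mu\preceq\nu$ when some coupling of $\mu$ and $\nu$ is concentrated on $\Gamma_u$.
This is equivalent to $W_1(\mu,\nu)=\int u\,d(\nu-\mu)$, and the optimal couplings are then exactly
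those concentrated on $\Gamma_u$. This relation between measures is transitive and compatible with sums.
By tightness it passes to weak limits. If $\mu\preceq\nu$ and $\mu\neq\nu$, then $\int u\,d\mu<\int u\,d\nu$.

For Gaussian measures we refer to \cite{BOG}. If $\gamma$ has mean $a$, then $\gamma\in\P_1(X)$ and
\begin{equation}\label{CM}
H_\gamma=\Big\{\int_Xg(x)(x-a)d\gamma(x),~~g\in L^2(\gamma)\Big\}.
\end{equation}
The measure $\gamma$ is quasi-invariant under the translations of $H_\gamma$, and it is non-degenerate
if and only if $H_\gamma$ is dense. If $\sum\|e_k\|<\infty$ and the $\xi_k$ are independent standard
Gaussian variables, the law of $\sum\xi_ke_k$ is Gaussian, with Cameron--Martin space
$\{\sum a_ke_k,~(a_k)\in\ell^2\}$.

\section{Structure of universal measures}

\begin{definition}
Let $u$ be $1$-Lipschitz. A \emph{strict coupling} is a nonzero $\Pi\in C(\mu,\nu)$ concentrated on
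$\{x\preceq y,~x\neq y\}$. We say that it \emph{returns} if there is a measure $\rho$ such that
$$\mu\preceq\rho\preceq\nu,\qquad\rho\leq2\mu,\qquad\rho\neq\mu.$$
\end{definition}

So some mass can start towards $\nu$ and stop at a place already occupied by $\mu$.

\begin{lemma}\label{Stop}
A strict coupling $\Pi\in C(\mu,\nu)$ returns in each of the following cases.
\begin{itemize}
\item[(a)] Some nonzero $\Pi'\leq\Pi$ returns.
\item[(b)] There is a measure $\sigma$ on $\{(x,z,y),~x\preceq z\preceq y\}$ with first marginal $\mu$
and third marginal $\nu$, such that the second marginal $\tau$ of $\sigma|_{\{z\neq x\}}$ is not singular
with respect to $\mu$.
\end{itemize}
\end{lemma}

{\bf Proof.}
(a) If $\rho'$ works for $\Pi'\in C(\mu',\nu')$, take $\rho:=\rho'+\mu-\mu'$.

(b) Write $\tau\wedge\mu=g\tau$ with $0\leq g\leq1$. The measure
$\sigma':=g(z)\mathbf 1_{\{z\neq x\}}\sigma$ is nonzero. With $P_i$ the coordinate projections, put
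$\rho:=(P_2)_\#\sigma'+(P_1)_\#(\sigma-\sigma')$. Both terms are at most $\mu$, we have
$\mu\preceq\rho\preceq\nu$, and $\int u\,d(\rho-\mu)=\int\|z-x\|d\sigma'>0$.
\fin

In the next proof, the choice of an extremal density is inspired by Lindenstrauss's proof of Lyapunov's
convexity theorem \cite{LIN}. For $p>1$, relations between optimal maps and absolutely continuous
interpolations were studied by Kell \cite{KELL}.

\begin{proposition}\label{Criterion}
A probability measure $m$ is universal if and only if, for every $1$-Lipschitz $u$, every strict coupling
whose first marginal is absolutely continuous with respect to $m$ returns.
\end{proposition}

{\bf Proof.}
\noindent$\ast$ \emph{Necessity.} By Lemma \ref{Stop}(a) and separability, we may assume that the strict
coupling $\Pi\in C(\mu,\nu)$ is concentrated on $U\times U^c$ for a ball $U$. We have $2\mu\preceq\mu+\nu$.
Let $T$ be an optimal map between these two measures, $D:=T^{-1}(U)$ and $\rho:=2\mu|_{D^c}$. Then
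$2\mu|_D\preceq\mu$ and $\rho\preceq\nu$. Since $\rho-\mu=\mu-2\mu|_D$, Proposition \ref{Recall}(a) gives
$\mu\preceq\rho$. The density of $\rho$ takes only the values $0$ and $2$, so $\rho\neq\mu$.

\vskip 2mm
\noindent$\ast$ \emph{Sufficiency: splitting the target in two.} Let $\mu\ll m$, $\mu\preceq\nu$, and let
$B$ be a Borel set. We claim that there is a Borel set $D$ with
\begin{equation}\label{Split}
\mu|_D\preceq\nu|_B,\qquad\mu|_{D^c}\preceq\nu|_{B^c}.
\end{equation}
Consider
$$\mathcal K:=\{f\in L^\infty(\mu),~~0\leq f\leq1,~f\mu\preceq\nu|_B,~(1-f)\mu\preceq\nu|_{B^c}\}.$$
Restricting an optimal coupling to $X\times B$ shows that $\mathcal K$ is nonempty. The weak$^*$ topology
is metrizable on the unit ball of $L^\infty(\mu)$, and $\preceq$ passes to weak limits, so $\mathcal K$ is
weak$^*$ compact. Let $f\in\mathcal K$ maximize
$$J(f):=\int_{B^c}fu\,d\mu-\int_Bfu\,d\mu.$$

Suppose that $A:=\{x\in B^c,~2\ee\leq f(x)\leq1-2\ee\}$ has positive measure for some $\ee>0$.
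Multiply an optimal coupling of $f\mu$ and $\nu|_B$ by $\ee\mathbf 1_A(x)/f(x)$. We obtain a coupling of
$\mu':=\ee\mu|_A$ and some $\nu'\leq\nu|_B$. It is strict, because it lives on $B^c\times B$.
So there is $\rho\neq\mu'$ with $\mu'\preceq\rho\preceq\nu'$ and $\rho\leq2\mu'\leq(1-f)\mu$.
Define $\tilde f$ by $\tilde f\mu=f\mu-\mu'+\rho$. Then $0\leq\tilde f\leq1$ and
\begin{align*}
\tilde f\mu&=(f\mu-\mu')+\rho\preceq(\nu|_B-\nu')+\nu'=\nu|_B,\\
(1-\tilde f)\mu&=\big((1-f)\mu-\rho\big)+\mu'\preceq(1-f)\mu\preceq\nu|_{B^c}.
\end{align*}
Thus $\tilde f\in\mathcal K$, while $J(\tilde f)-J(f)=\int u\,d(\rho-\mu')>0$. This contradiction shows that
$f\in\{0,1\}$ a.e. on $B^c$. Replacing $(B,f)$ by $(B^c,1-f)$ changes $J$ only by a constant, so the same
holds on $B$. Hence $f=\mathbf 1_D$ for some $D$, which is (\ref{Split}).

\vskip 2mm
\noindent$\ast$ \emph{Sufficiency: construction of the map.} Let $\rho_0\ll m$ and choose $u$ such that
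$\rho_0\preceq\rho_1$. Let $(B_j)$ be a countable base of the topology, and $\mathcal B_k$ the partition
generated by $B_1,\dots,B_k$. Applying (\ref{Split}) repeatedly, we obtain Borel partitions
$(D_R)_{R\in\mathcal B_k}$ of $X$, nested in the same way as the $\mathcal B_k$, with
$\rho_0|_{D_R}\preceq\rho_1|_R$. Adding the corresponding couplings gives $\Pi_k\in C(\rho_0,\rho_1)$,
concentrated on $\Gamma_u$. Let $D^j$ be the union of the $D_R$ with $R\in\mathcal B_j$ and $R\subset B_j$. Then
$$\Pi_k(D^j\times B_j^c)=\Pi_k((D^j)^c\times B_j)=0\qquad\forall k\geq j.$$
Let $\Pi$ be a weak limit point of $(\Pi_k)$. It is optimal. The marginals are fixed, so convergence holds
on Borel rectangles: approximate the two indicator functions by bounded continuous functions in
$L^1(\rho_0)$ and $L^1(\rho_1)$. Therefore $\Pi$ is concentrated on the Borel set
$$\{(x,y),~~x\in D^j\Leftrightarrow y\in B_j\textrm{ for all }j\}.$$
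Each vertical section of this set has at most one point. The conditional measures of $\Pi$ given $x$ are
thus Dirac masses, and $\Pi$ is induced by a Borel map.
\fin

We now check this criterion in two situations. In the first one, the bound on interpolations through
discrete targets follows an idea of \cite{CHAMP}, and the use of shrinking neighbourhoods of a compact set
is borrowed from Bianchini and Cavalletti \cite{BC}.

\begin{proposition}\label{Quasi}
If $E$ satisfies condition (i) of Theorem \ref{Main} and $m$ is quasi-invariant under the translations of
$E$, then $m$ is universal.
\end{proposition}

{\bf Proof.}
Let $\Pi\in C(\mu,\nu)$ be strict, with $\mu\ll m$. We show that it returns, using Lemma \ref{Stop}(a) freely.

\vskip 2mm
\noindent$\ast$ \emph{Reduction to finite dimensional displacements.} Write $E$ as an increasing union of
finite dimensional spaces $F_n$. The closed sets
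$$\{v,~~\exists h\in I(v)\cap F_n,~\|h\|=1/n\}$$
cover $X\setminus\{0\}$. We may assume that $y-x$ belongs $\Pi$-a.e. to one of them, and we put $F:=F_n$,
$r:=1/n$ and $d:=\dim F$. Fix a basis of $F$. Let $h(v)$ be a Borel choice of an admissible vector $h$,
for instance the lexicographically smallest one. By (\ref{Between}), the image of $\Pi$ under
$(x,y)\mapsto(x,x+h(y-x))$ is a strict coupling of $\mu$ and some $\nu'\preceq\nu$. If it returns, so does
$\Pi$. We may therefore assume that $y-x\in F$ and $\|y-x\|=r$, $\Pi$-a.e.

Write $X=F\oplus Y$ with $Y$ closed, and $x=(x_F,x_Y)$. Let $\theta$ be the projection of $m$ on $Y$,
$\L$ the Lebesgue measure on $F$, and $\lambda:=\L\otimes\theta$. The measure $\lambda$ is finite on bounded sets.
Fubini's theorem gives $\lambda(N)=\int_Fm(N+h)d\L(h)$, so quasi-invariance implies $m\ll\lambda$.
Multiplying $\Pi$ by a function of $x$ with values in $[0,1]$, we may assume that
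$$\mu=b\lambda|_A,\qquad b>0,\quad A\textrm{ compact},\quad\mathrm{diam}\,A<r.$$
Then $\nu$ is concentrated on the compact set $A+\{h\in F,~\|h\|=r\}$, which is disjoint from $A$.

\vskip 2mm
\noindent$\ast$ \emph{An interpolation with bounded density.} Let $\nu_k$ be the image of $\nu$ obtained by
rounding the coordinates of $y_F$ down to multiples of $1/k$, and keeping $y_Y$. All the $\nu_k$ live on one
compact set. With $|.|$ a Euclidean norm on $F$, put
$$c_k(x,y):=\|y-x\|+\frac1k|y-x|^2\ \textrm{ if }y-x\in F,\qquad c_k(x,y):=+\infty\ \textrm{ otherwise}.$$
Let $\Pi_k\in C(\mu,\nu_k)$ be optimal for $c_k$. The same rounding applied to $\Pi$ shows that
$\int c_k\,d\Pi_k\leq W_1(\mu,\nu)+O(1/k)$. So a weak limit point $\Pi^*$ of $(\Pi_k)$ is an optimal coupling
of $\mu$ and $\nu$, and it is concentrated on $\Gamma_u$.

Fix $t\in(0,1)$ and put $T_t(x,y):=(1-t)x+ty$. Let $G$ be given by Proposition \ref{Recall}(b) for $\Pi_k$.
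Then $T_t$ is injective on $G$. Indeed, suppose $T_t(x,y)=T_t(x',y')$ and put $v=y-x$, $v'=y'-x'$. Then
$$y'-x=tv+(1-t)v',\qquad y-x'=(1-t)v+tv',$$
and the strict convexity of $\|.\|+|.|^2/k$ on $F$ forces $v=v'$, hence $x=x'$.

Under $\nu_k$ the component $y_F$ takes finitely many values $a_j$. On $G_j:=G\cap\{y_F=a_j\}$ we have
$$T_t(x,y)=((1-t)x_F+ta_j,\,x_Y),$$
and this map of $x$ pushes $\lambda$ to $(1-t)^{-d}\lambda$. So each measure $(T_t)_\#(\Pi_k|_{G_j})$ is at most
$b(1-t)^{-d}\lambda$. These measures live on the disjoint $\sigma$-compact sets $T_t(G_j)$, so their sum obeys
the same bound. Letting $k\to\infty$, we get
\begin{equation}\label{Bound}
\mu_t:=(T_t)_\#\Pi^*\leq b(1-t)^{-d}\lambda.
\end{equation}

\noindent$\ast$ \emph{Conclusion.} The measure $\mu_t$ lives on $A_t:=\{\mathrm{dist}(.,A)\leq2rt\}$, and
$\lambda(A_t\setminus A)\to0$ as $t\to0$. By (\ref{Bound}), $\mu_t|_A$ is nonzero for small $t$, and it is
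absolutely continuous with respect to $\mu$. Moreover $T_t(x,y)\neq x$ for $\Pi^*$-a.e. $(x,y)$, since
$\nu(A)=0$. So Lemma \ref{Stop}(b) applies to the image of $\Pi^*$ under $(x,y)\mapsto(x,T_t(x,y),y)$.
Proposition \ref{Criterion} concludes.
\fin

\begin{proposition}\label{Diffuse}
Let $D$ be a countable set of unit vectors such that every $I(v)$, $v\neq0$, contains a positive multiple of an
element of $D$. If $m$ is diffuse along every $e\in D$, then $m$ is universal.
\end{proposition}

{\bf Proof.}
Let $\Pi\in C(\mu,\nu)$ be strict, with $\mu\ll m$. By Lemma \ref{Stop}(a) we may assume that, for some fixed
$e\in D$ and $r>0$, we have $re\in I(y-x)$ $\Pi$-a.e., and that $\mu$ lives on a set of diameter at most $r$.
Write $X=\R e\oplus Y$ with $Y$ closed, and let $(\mu_w)_{w\in Y}$ be the conditional probabilities of $\mu$ on
the lines $w+\R e$. They are not almost all Dirac masses. Otherwise $\mu$ would live on the Borel set
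$\{x,~\mu_{x_Y}=\delta_x\}$, which meets each line at most once.

Consider the measure $d\Pi(x,y)d\mu_{x_Y}(x')$. Put $z:=x'$ if $x'-x$ is a positive multiple of $e$, and $z:=x$
otherwise. The law of $(x,x')$ is symmetric and not concentrated on the diagonal, so the first case has positive
measure. By (\ref{Between}), $x\preceq z\preceq y$ a.e. Since $x'$ has law $\mu$, the law of $(x,z,y)$ satisfies
Lemma \ref{Stop}(b), with $0\neq\tau\leq\mu$. Proposition \ref{Criterion} concludes.
\fin

All our negative results come from one family of targets. For $\rho_0\in\P_1(X)$, let $\rho_0^v$ be its translate
by $v$, and put
$$V(\rho_0):=\Big\{\int_Xg(x)x\,d\rho_0(x),~~g\in L^\infty(\rho_0),~\int g\,d\rho_0=0\Big\}.$$
Approximating the identity by simple functions in $L^1(\rho_0;X)$ shows that the operator
$g\mapsto\int g(x)x\,d\rho_0$ is compact. So the subspace $V(\rho_0)$ is contained in a $\sigma$-compact set.
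For a Gaussian measure, $V(\gamma)\subset H_\gamma$ by (\ref{CM}).

\begin{lemma}\label{Obstruction}
Let $v\neq0$, and let $T$ be an optimal map from $\rho_0$ to $\rho_1:=\frac12(\rho_0+\rho_0^v)$. Then
\begin{equation}\label{Average}
2\int_X\phi(x)(T(x)-x)d\rho_0(x)\in I(v)\qquad\textrm{for every Borel }\phi:X\longrightarrow[0,1],
\end{equation}
and $I(v)\cap V(\rho_0)\neq\{0\}$.
\end{lemma}

{\bf Proof.}
Put $\Delta(x):=T(x)-x$. Comparing the means gives $\int\Delta\,d\rho_0=v/2$. Translating half of the mass is an
admissible coupling, so $\int\|\Delta\|d\rho_0\leq\|v\|/2$. Hence
$$\Big\|\int\phi\Delta\,d\rho_0\Big\|+\Big\|\frac v2-\int\phi\Delta\,d\rho_0\Big\|\leq\frac{\|v\|}2,$$
which is (\ref{Average}).

Write $\rho_0/2=p\rho_1$ with $0\leq p\leq1$, so that $T_\#((p\circ T)\rho_0)=\rho_0/2$. For a Borel set $S$, take
$\phi:=\mathbf 1_S\,p\circ T$. Then $T_\#(\phi\rho_0)=g\rho_0$ with $0\leq g\leq1/2$, and
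$$\int\phi\Delta\,d\rho_0=\int(g(x)-\phi(x))x\,d\rho_0(x)\in V(\rho_0).$$
Suppose $I(v)\cap V(\rho_0)=\{0\}$. Then this integral vanishes for every $S$, so $(p\circ T)\Delta=0$ a.e.
The measure $(p\circ T)\rho_0$ is thus equal to its image by $T$, which is $\rho_0/2$. It follows that
$p\circ T=1/2$ and $\Delta=0$ a.e., which contradicts $v\neq0$.
\fin

\section{Proof of the main theorems and comments}

{\bf Proof of Theorem \ref{Main}.}
Proposition \ref{Quasi} gives (i)$\Rightarrow$(ii), and the quasi-invariance of Gaussian measures gives
(ii)$\Rightarrow$(iii).

Assume now that $I(v)\cap E=\{0\}$ for some $v\neq0$. Let $(e_k)_{k\geq1}\subset B_X$ span $E$. The compact set
$$\{h\in\mathrm{span}(e_1,\dots,e_n),~1/n\leq\|h\|\leq n\}$$
is at distance at least some $\delta_n>0$ from $I(v)$. Choose a summable sequence $\ee_k>0$ with
$\sum_{k>n}\ee_k<\delta_n$ for all $n$, and let $\gamma$ be the law of $\sum\ee_k\xi_ke_k$. Then $E\subset H_\gamma$.
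Let $h=\sum a_k\ee_ke_k$ be a nonzero element of $H_\gamma$, with partial sums $h_n$. Since $a_k\to0$, for large $n$
we have $1/n\leq\|h_n\|\leq n$ and $\|h-h_n\|<\delta_n$. So $h\notin I(v)$. By Lemma \ref{Obstruction}, there is no
optimal map from $\gamma$ to $\frac12(\gamma+\gamma^v)$, and (iii) fails.
\fin

\noindent{\bf Proof of Theorem \ref{Cases}.}
(a) By the description of faces in section 2, the condition means that $L_v:=\mathrm{span}\,I(v)$ has finite
codimension for every $v\neq0$.

Assume this. Let $\gamma$ be non-degenerate, and let $E\subset H_\gamma$ be countably spanned and dense in $X$.
Fix $v\neq0$. Let $G$ be an algebraic complement of $L_v$, and $P$ the projection on $G$ along $L_v$. The set
$K:=I(v)-v/2$ is closed and absolutely convex, and it spans $L_v$. So $K+B_G$ is closed, absolutely convex and
absorbing, and by Baire's theorem it is a neighbourhood of $0$. Hence $P$ is bounded and $K$ is a neighbourhood of
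$0$ in $L_v$. By density $P(E)=G$, so there is a linear map $R:G\longrightarrow E$ with $PR=Id$. If $h_k\in E$ tends
to $v/2$, then $h_k-RPh_k\in E\cap L_v$ also tends to $v/2$, so it eventually belongs to $I(v)\setminus\{0\}$.
By Theorem \ref{Main}, $\gamma$ is universal.

Conversely, let some $L_v$ have infinite codimension, and let $(d_k)$ be dense in $X$. A proper subspace has empty
interior, so we can choose inductively
$$e_k\notin L_v+\mathrm{span}(e_1,\dots,e_{k-1}),\qquad\|e_k-d_k\|<1/k.$$
The span $E$ of the $e_k$ is dense, and $E\cap L_v=\{0\}$. Theorem \ref{Main} gives a Gaussian measure with
$E\subset H_\gamma$, hence non-degenerate, which is not universal.

In a closed subspace of $c_0$, choose $N$ with $|v_i|\leq\|v\|/2$ for $i>N$. Then $v/2+w\in I(v)$ whenever
$w_1=\dots=w_N=0$ and $\|w\|\leq\|v\|/4$. So $L_v$ has finite codimension.

\vskip 2mm
(b) Let $\gamma$ be universal, and let $K_+\cup K_-$ be nonempty. Take $v$ of norm $1$ with $v=\pm1$ on $K_\pm$.
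Lemma \ref{Obstruction} gives a nonzero $h\in I(v)\cap H_\gamma$. For $t\in K_\pm$,
$$1=\pm h(t)\pm(v-h)(t)\leq\|h\|+\|v-h\|=1,$$
so $h(t)=\pm\|h\|$. Thus $h/\|h\|$ is the required function.

Conversely, take a countable base of relatively compact open sets, and consider the finite unions of their closures.
Any two disjoint compact sets are contained in two disjoint sets of this countable family. Choose one function
$h\in H_\gamma$ for each disjoint pair of the family, and let $E$ be their span. If $\|v\|=1$, there is $h\in E$ of
norm $1$ with $h=\pm1$ on $\{\pm v\geq1/2\}$. Then $\|v-h/4\|\leq3/4$, so $h/4\in I(v)$, and Theorem \ref{Main} applies.
For the Wiener measure, $\Omega=(0,1]$ and $H_\gamma$ contains all smooth functions with compact support in $\Omega$.

\vskip 2mm
(c) In both cases, every unit vector $v$ is a convex series $\sum a_ke_k$ of extreme points, and then $a_ke_k\in I(v)$.
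So Proposition \ref{Diffuse} gives the sufficiency.

Conversely, let $e$ be extreme, so that $I(e)\subset\R e$. Suppose that a compact set $N$ with $m(N)>0$ meets each line
parallel to $e$ at most once. Let $\rho_0$ be the normalized restriction of $m$ to $N$, and suppose that $T$ is an
optimal map to $\rho_1=\frac12(\rho_0+\rho_0^e)$. By (\ref{Average}), $T(x)-x\in\R e$ a.e. Hence $T$ is the identity
a.e. on $T^{-1}(N)$. Since $N\cap(N+e)=\emptyset$, we get $\rho_0|_{T^{-1}(N)}=\rho_1|_N=\rho_0/2$, which is impossible.
\fin

\noindent{\bf Proof of Theorem \ref{Renorm}.}
The implication (ii)$\Rightarrow$(i) is clear. Assume (i), and work with that norm. Lemmas \ref{Obstruction} and
\ref{Exhaust} give $B_X=\sco(V(\rho_0)\cap B_X)$. As $V(\rho_0)$ lies in a $\sigma$-compact set, Proposition
\ref{Compact} gives (iii).

Assume (iii), and use the norm whose unit ball is $Q(B_{\ell^1})$. Let $x_k$ be the image of the $k$-th basis vector.
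Every unit vector is $v=\sum a_kx_k$ with $\sum|a_k|\leq1$. Each term $a_kx_k$ belongs to $I(v)$, and one of them is
nonzero. So $E:=\mathrm{span}(x_k)$ satisfies Theorem \ref{Main}(i), and the law of $\sum2^{-k}\xi_kx_k$ is a
non-degenerate universal Gaussian measure. This is (ii).

The same representation shows that every extreme point of $Q(B_{\ell^1})$ is one of the $\pm x_k$. By the theorem of
Lindenstrauss and Phelps \cite{LP}, the unit ball of an infinite dimensional reflexive space has uncountably many
extreme points. So (iii) fails for such a space.

By Sobczyk's theorem, a copy of $c_0$ in a separable space is complemented \cite[Theorem 2.f.5]{LT}. So Proposition
\ref{Sums} gives (iii) when $X$ contains $c_0$ or a complemented $\ell^1$. Finally, if a Banach lattice $X$ is not
reflexive, then $c_0$ embeds in $X$ or in $X^*$ \cite[Chapter 4]{AB}. In the second case $X$ contains a complemented
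$\ell^1$, by the theorem of Bessaga and Pe\l czy\'nski \cite[Proposition 2.e.8]{LT}.
\fin

We end with some comments.

\vspace{5pt}
For a strictly convex norm, $I(v)$ is a segment, and Lemma \ref{Obstruction} alone is enough. In infinite dimension
there is some $v\notin V(\rho_0)$, and no optimal map sends $\rho_0$ to $\frac12(\rho_0+\rho_0^v)$. In the setting of
\cite{NOL}, one can take $\rho_0=\gamma$ and any $v\notin H_\gamma$. The hope expressed there does come true for some
norms which are not equivalent to the Hilbert norm. On $\ell^2$ with the cost $\sup_i|x_i-y_i|$, every non-degenerate
Gaussian measure works for all targets: regard $\ell^2$ as a dense Borel subspace of $c_0$ and apply Theorem \ref{Cases}(a).

\vspace{5pt}
Renorming cannot be omitted from Theorem \ref{Renorm}, even when the ball has no extreme point. Take $X=L^1[0,1]$ with
its usual norm and any $\rho_0\in\P_1(X)$. Cover $V(\rho_0)\setminus\{0\}$ by compact sets $K_n\not\ni0$, $n\geq1$.
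The integral of $|h|$ over $\{t,~jt\bmod1<2^{-n-1}\}$ tends to $2^{-n-1}\|h\|$ as $j\to\infty$, uniformly on $K_n$.
So there is a set $U_n$ of measure $2^{-n-1}$ on which no element of $K_n$ vanishes a.e. If $v$ is the indicator function
of the complement of $\bigcup U_n$, then $I(v)=\{0\leq h\leq v\}$ meets $V(\rho_0)$ only at $0$. Thus $L^1[0,1]$ has no
universal measure, although it has one for an equivalent norm.

\vspace{5pt}
Proposition \ref{Sums} also gives an equivalent norm on $\ell^2\oplus\ell^1$ whose ball has only countably many extreme
points. The closest result we know is that of Godun, Lin and Troyanski \cite{GLT}, who obtain countably many
\emph{weakly strongly} extreme points in any separable non-reflexive space.

\vspace{5pt}
Two problems remain open. We do not know whether every separable non-reflexive space, for instance the James space, has
property $(Q)$. Nor do we have a purely geometric criterion for one given Gaussian measure and a general norm. It is
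necessary that $H_\gamma$ meets every $I(v)\setminus\{0\}$, $v\neq0$, and it is sufficient that a countably spanned
subspace of $H_\gamma$ does.

\end{document}
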